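# Margin Bounds for Ordinal Regression: The Optimal Dependence on the Number of Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that a large margin ordinal regressor, trained on $\ell$ ranked objects, puts two new objects in the wrong order. Herbrich, Graepel and Obermayer stated a bound in which the roughly $\ell^2$ training pairs count as independent examples. The valid bounds known to us count only about $\ell$ of them. We show that for linear utilities the correct count is $\ell/p$, where $p\ge 1/\ell$ bounds the probability of each rank. For the hard margin algorithm of these authors we prove that, with probability $1-\delta$, the risk is at most a universal constant times
$$p\,\min\Big\{\frac K\ell,\sqrt{\frac K\ell}\Big\}+\frac{\ln(1/\delta)}{\ell},$$
where $K$ is the squared ratio of the diameter of the data to the observed margin. For $q\le\ell$ balanced ranks this improves the leading term $K/\ell$ of the best classification bound by a factor of at least $q$. A lower bound for all learning algorithms matches it up to a constant. For an arbitrary class of utility functions we prove a uniform bound in which the capacity at the scale of the margin is replaced by its average over the first $1/p$ multiples of that scale. This average is also optimal.

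## 1 Introduction

A margin bound explains the success of a learning algorithm by the room with which its solution fits the training data. In binary classification there is one boundary, and every object on the wrong side of it costs the same. In ordinal regression there are many boundaries. An object that crosses one of them is misplaced relative to a few neighbouring ranks only, whereas an object that crosses many must traverse many margins. Expensive errors should therefore be rare. This paper determines how much that observation is worth.

Herbrich, Graepel and Obermayer (1999) proposed to measure an ordinal regressor by its probability of misordering a random pair. Their Theorem 4 concerns utility functions that order the $t$ training pairs of unequal rank with margin $\gamma$. It asserts a risk of order $(k\ln^2t+\ln(1/\delta))/t$, where $k$ is a fat-shattering dimension at scale $\gamma/8$. The proof treats the pairs as independent, and the statement is false as printed (see Section 5). The later version (Herbrich et al. 2000) works with a number of pairs of order $\ell$.

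The dependence between pairs has since been handled by $U$-statistics (Clémençon et al. 2008), covering numbers (Rudin and Schapire 2009) and stability (Agarwal and Niyogi 2009). Threshold models with pointwise losses were studied by Shashua and Levin (2002), Lin and Li (2006) and Agarwal (2008). The tools from classification have also become sharp. Covering bounds were improved by Rudelson and Vershynin (2006), Aiyer et al. (2026) and Alon et al. (2026). Hanneke and Kontorovich (2026) proved the optimal bound $O((K+\ln(1/\delta))/\ell)$ for the homogeneous hard margin Support Vector Machine (SVM). Training on the differences of disjoint pairs transfers this rate to ranking. To our knowledge it is the best available margin bound for the pairwise risk.

In this paper we show that the rate $K/\ell$ is not optimal for ordinal data. With $q\le\ell$ balanced ranks, the algorithm of Herbrich et al., used without modification, has a leading term of order $q^{-1}\min\{K/\ell,\sqrt{K/\ell}\}$, and no algorithm does better. For example, $q$ ranks force $K\ge(q-1)^2$. When $K$ is of this order, the earlier rate $q^2/\ell$ becomes $\min\{q/\ell,1/\sqrt\ell\}$. The gain cannot come from a better classification bound, because we also show that $\ell$ independent comparisons permit nothing better than $K/\ell$ for large $\ell$.

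Section 2 recalls the model. Section 3 proves the uniform bound for general classes, and Section 4 proves the sharp bound for the algorithm. Section 5 contains the lower bounds.

**Notation** The letters $C$ and $c_0$ denote positive universal constants whose values may change between occurrences. Throughout, $0<\delta\le1/2$. A failure probability that is a constant multiple of $\delta$ can then be reduced to $\delta$ by changing $C$. Intervals such as $[r,r']$ and $(r,r']$ are intervals of ranks, and $P_Y$ is the distribution of the rank. Hilbert spaces are separable, and the usual measurability conditions are assumed.

## 2 The Pairwise Model of Ordinal Regression

Let $Y=\{1,\dots,q\}$, and let $S=((x_i,y_i))_{i=1}^\ell$ be an i.i.d. sample from an arbitrary distribution $P$ on $X\times Y$. The risk of a mapping $h$ from $X$ to $Y$, or to the real line, is
$$R(h)=2\,P\big(y>y',\ h(x)\le h(x')\big),$$
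where $(x,y)$ and $(x',y')$ are independent draws. This is the risk $R^s_{\rm pref}$ of Herbrich et al. (1999) for $s=q-1$, and it dominates their risk for every other $s$. We fix a number $p$ with
$$\max\{1/\ell,\ \max_rP_Y(r)\}\le p\le1 .$$

**Utilities and rank boundaries** A utility $f:X\to\mathbb R$ has *margin* $\gamma>0$ on $S$ if $f(x_i)-f(x_j)\ge\gamma$ whenever $y_i>y_j$. As in Section 5 of Herbrich et al. (1999), a boundary is placed in the middle of each gap between the utilities of consecutive ranks of the sample. This defines a mapping $h_f:X\to Y$, which gives an object the rank of the training object nearest to it in utility. Ties may be broken in either direction. Since $h_f$ is a nondecreasing function of $f$, we have $R(f)\le R(h_f)$. Our upper bounds thus cover both the predicted ranks and the order induced by the utility.

**Capacity** A pair is ordered by the difference $f(x)-f(x')$, so we measure the capacity of a class $\mathcal F$ on differences. Given pairs $(x_i,x_i')$, $i\le2\ell$, say that a vector $u\in\{0,1\}^{2\ell}$ *represents* $f$ at scale $\tau$ if
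$$f(x_i)-f(x_i')\le0\ \Rightarrow\ u_i=0,\qquad f(x_i)-f(x_i')\ge\tau\ \Rightarrow\ u_i=1 .$$
The *margin entropy* $\mathcal E(\tau)$ is the logarithm of the least $N$ such that, for any $2\ell$ pairs, some $N$ vectors represent all of $\mathcal F$. It is nonincreasing in $\tau$ and at most $2\ell\ln2$. It is also at most the logarithm of the $\ell_\infty$ covering number of $\mathcal F$ on $4\ell$ objects at radius $\tau/5$, as one sees by thresholding the differences of the covering functions at $\tau/2$. Hence any covering bound for $\mathcal F$ can be inserted in our results.

We write $\operatorname{fat}(\tau)$ for the fat-shattering dimension of the class of differences. It is the largest number of pairs, each with a fixed witness level, on which the differences realize every pattern of lying at least $\tau$ above or at least $\tau$ below the level.

The classical argument of Shawe-Taylor et al. (1998), applied to disjoint pairs, bounds $R(f)$ by $C(\mathcal E(\gamma)+\ln(1/\delta))/\ell$. It uses a single scale and ignores the distribution of the ranks.

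## 3 A Rank Dependent Margin Bound

In this section we express the risk through the cost of single objects, relate that cost to a distance in utility, and then bound the probability of each distance at its own scale.

**The cost of a misranked object** For $h:X\to Y$, let $I(x,y)$ be the closed interval with endpoints $y$ and $h(x)$ if $h(x)\ne y$, and the empty set otherwise. Put $\mu(x,y)=P_Y(I(x,y))$. The following is a version, with ties, of the comparison between Kendall's distance and the footrule by Diaconis and Graham (1977).

**Lemma 1.** *For every $h:X\to Y$ we have $R(h)\le8\,\mathbf E\mu$.*

*Proof.* Suppose that $y>y'$ and $h(x)\le h(x')$. We claim that $[y',y]\subseteq I(x,y)\cup I(x',y')$. If one of the objects is ranked correctly, the interval of the other contains $[y',y]$. If neither is, a rank $r\in[y',y]$ lies in $I(x,y)$ when $r\ge h(x)$, and in $I(x',y')$ when $r<h(x)$.

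It follows that $P_Y[y',y]\le2\mu(x,y)$ or $P_Y[y',y]\le2\mu(x',y')$. For fixed $(x,y)$, the ranks $y'<y$ that satisfy the first inequality have total mass at most $2\mu(x,y)$. The second inequality is symmetric. Thus $R(h)\le2(2\mathbf E\mu+2\mathbf E\mu)$. □

Let $\mu^+=\mu\cdot\mathbf 1[h(x)>y]$. Reversing the ranks and negating the utilities exchanges upward and downward errors and preserves $p$, the margin and $\mathcal E$. It therefore suffices to bound $\mathbf E\mu^+$ in all our upper bounds.

**From cost to distance** For a rank $c$, let $a_f(c)=\max\{f(x_i):y_i\le c\}$, with $\max\emptyset=-\infty$. Let $\nu(I)$ be the number of distinct ranks of the sample in $I$, and put
$$\eta=\frac6\ell\ln\frac1{p^2\delta}.$$

**Lemma 2.** *With probability at least $1-\delta$, every interval $I$ of ranks satisfies*
$$P_Y(I)\le\eta+30p\,\nu(I)+6p.\tag{1}$$
*On this event, if $f$ has margin $\gamma$ and $h_f(x)>c$, then*
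$$f(x)-a_f(c)\ge\frac\gamma2\qquad\text{and}\qquad P_Y[c,h_f(x)]\le\eta+132\,p\,\frac{f(x)-a_f(c)}\gamma .\tag{2}$$

*Proof.* Partition $Y$ into consecutive blocks by closing a block as soon as its mass reaches $p$, and join any remainder to the last block. There are at most $1/p$ blocks, each of mass in $[p,3p)$.

Consider a run of $j$ consecutive blocks. Since $p\ell\ge1$, the probability that the sample meets at most $j/10$ of them is at most
$$\sum_{i\le j/10}\binom ji\,e^{-0.9jp\ell}\le e^{0.4j-0.9jp\ell}\le e^{-jp\ell/2}.$$
This is at most $p^2\delta$ when $3jp\ge\eta$, and there are at most $p^{-2}$ runs. So with probability $1-\delta$, every run with $3jp\ge\eta$ has more than $j/10$ occupied blocks. An interval $I$ containing exactly $j$ complete blocks has mass at most $3p(j+2)$, and either $3jp<\eta$ or $j<10\nu(I)$. This proves (1).

For (2) we may assume that $a_f(c)$ is finite. Let $k=\nu((c,h_f(x)])\ge1$. Between $a_f(c)$ and $f(x)$ lie $k-1$ complete gaps and half of another, so $f(x)-a_f(c)\ge(k-\frac12)\gamma\ge k\gamma/2$. By (1), $P_Y[c,h_f(x)]\le\eta+30p(k+1)+6p\le\eta+66pk$. □

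**A bound over all multiples of the margin** We can now state the result for general classes.

**Theorem 1.** *For every class $\mathcal F$ and every $P$, with probability at least $1-\delta$, all $\gamma>0$ and all $f\in\mathcal F$ with margin $\gamma$ on $S$ satisfy*
$$R(h_f)\le\frac C\ell\Big(p\sum_{j=1}^{\lfloor1/p\rfloor}\mathcal E(j\gamma/2)+\ln\frac\ell\delta\Big).$$

**Corollary 1.** *On the same event, with $k_j=\min\{\ell,\operatorname{fat}(j\gamma/4)\}$,*
$$R(h_f)\le\frac C\ell\Big(p\sum_{j=1}^{\lfloor1/p\rfloor}k_j\ln^2\frac{e\ell}{k_j}+\ln\frac\ell\delta\Big),\tag{3}$$
*where terms with $k_j=0$ vanish. Suppose in particular that $X$ is a set of diameter at most $D$ in a Hilbert space and that $\mathcal F$ consists of the linear functions of norm at most one. Then, with $K=D^2/\gamma^2$,*
$$R(h_f)\le C\Big(p\sqrt{\frac K\ell}+\frac{\ln(\ell/\delta)}\ell\Big).\tag{4}$$

The single dimension $k$ of Herbrich et al. is thus replaced by an average whose first term is the largest. Suppose that there are $q\le\ell$ balanced ranks and that $\operatorname{fat}(\tau)$ grows like $\tau^{-a}$, with $k_1<\ell$. Up to logarithms, the leading term is then smaller by a factor $q^{\min\{a,1\}}$.

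*Proof of Theorem 1.* Put $L=\ln(\ell/\delta)$ and $\lambda_0=24L/\ell$, so that $\lambda_0\ge\max\{\eta,16/\ell\}$. We may assume $\lambda_0\le1$. Call $\lambda\in\{1,\frac12,\frac14,\dots\}$ a *level* if $\lambda\ge\lambda_0$.

Let $S_1$ consist of the first $\lfloor\ell/2\rfloor$ examples. With probability $1-\delta$, every interval of ranks of mass at least $\lambda_0$ contains a rank of $S_1$. To see this, generate the ranks from uniform variables through the quantile function, and divide $[0,1]$ into $\lceil2/\lambda_0\rceil\le\ell$ equal cells. Each subinterval of length $\lambda_0$ contains a cell, and $S_1$ misses a given cell with probability at most $e^{-\lambda_0\ell/9}\le\delta/\ell$. We work on this event and on the event of Lemma 2.

*Step 1: a cut for each rank.* Fix a level $\lambda$. Call a rank *heavy* if its mass is at least $\lambda$, and let $n_\lambda\le1/\lambda$ be the number of heavy ranks. Call a rank $c$ *critical* if $c=q$ or if one of $c,c+1$ is heavy. Let $c(y)$ be the smallest $c\ge y$ that is critical or satisfies $P_Y(y,c]\ge\lambda$.

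If $c(y)>y$, none of $y,\dots,c(y)$ is heavy and $P_Y(y,c(y)-1]<\lambda$. In that case $P_Y[y,c(y))<2\lambda$ and $P_Y[y,c(y)]<3\lambda$. Whether or not $c(y)>y$, the inequality $\mu^+(x,y)\ge4\lambda$ therefore implies $h_f(x)>c(y)$ and $P_Y[c(y),h_f(x)]\ge2\lambda$. Since $\eta\le\lambda$, (2) gives
$$\mu^+(x,y)\ge4\lambda\quad\Rightarrow\quad f(x)-a_f(c(y))\ge\tau_\lambda:=\frac\gamma2\max\Big\{1,\frac\lambda{66p}\Big\}.\tag{5}$$

*Step 2: reference objects.* For each critical $c$ choose a training object that attains $a_f(c)$, or $x_1$ if $a_f(c)=-\infty$. If $c(y)$ is critical, let $b(y)$ be the object chosen for it. Otherwise $P_Y(y,c(y)]\ge\lambda$, and we let $b(y)$ be the first object of $S_1$ with rank in $(y,c(y)]$.

By construction $f(x_i)\le f(b(y_i))$ for all training examples. Also $f(b(y))\le a_f(c(y))$, unless $y$ lies below all ranks of the sample. These exceptional ranks have total mass less than $\lambda_0$. Hence (5) gives
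$$P(\mu^+\ge4\lambda)\le\lambda_0+P\big(f(x)-f(b(y))\ge\tau_\lambda\big).$$

The map $b$ depends on $f$ only through a list of at most $2n_\lambda+1\le\ell/4$ training indices. As in sample compression (Littlestone and Warmuth 1986), fix the list and condition on $S_1$ and on the listed examples. Then $b$ is fixed, and at least $\ell/4$ i.i.d. examples remain. Apply Lemma 4 of Appendix A to them, with failure probability $\delta\lambda\,\ell^{-(2n_\lambda+1)}$. The sum over all lists and levels is at most $2\delta$. Outside this event, simultaneously for all $f$, $\gamma$ and $\lambda$,
$$P(\mu^+\ge4\lambda)\le\frac C\ell\big(\mathcal E(\tau_\lambda)+n_\lambda\ln\ell+L\big).\tag{6}$$

*Step 3: summation.* We have $\mathbf E\mu^+\le8\lambda_0+8\sum_\lambda\lambda P(\mu^+\ge4\lambda)$. Moreover $\sum_\lambda\lambda\le2$, and
$$\sum_\lambda\lambda n_\lambda=\sum_r\ \sum_{\lambda\le P_Y(r)}\lambda\le2 .$$
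So the last two terms of (6) contribute at most $CL/\ell$.

For the first term write $J=\lambda/(66p)$. The levels with $J<1$ contribute at most $132p\,\mathcal E(\gamma/2)$ to $\sum_\lambda\lambda\mathcal E(\tau_\lambda)$. If $J\ge1$, there are at least $J/4$ integers $j$ with $J/2<j\le J$. By monotonicity,
$$\lambda\,\mathcal E(\tau_\lambda)\le264\,p\sum_{J/2<j\le J}\mathcal E(j\gamma/2).$$
These ranges of $j$ are disjoint for different levels and lie below $1/p$. Lemma 1 completes the proof. □

*Proof of Corollary 1.* We use the following covering theorem of Alon et al. (2026, Section 2.2.1).

> Let a class of partial binary vectors of length $n$ have VC dimension at most $d$, and let $0<\varepsilon\le1/2$. There are at most $\exp(Cd\ln^2(1/\varepsilon))$ total binary vectors such that each member of the class disagrees with one of them on at most $\varepsilon n$ of its defined coordinates.

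On $2\ell$ pairs, give $f$ the value 0 where its difference is at most 0 and the value 1 where it is at least $j\gamma/2$, and leave it undefined elsewhere. This partial class has VC dimension at most $\operatorname{fat}(j\gamma/4)$. If $0<k_j<\ell$, apply the theorem with $\varepsilon=k_j/(2\ell)$, and add all vectors obtained by flipping at most $k_j$ coordinates. This multiplies the count by at most $(2e\ell/k_j)^{k_j}$, so
$$\mathcal E(j\gamma/2)\le Ck_j\ln^2(e\ell/k_j).$$
The same holds trivially if $k_j=\ell$. If $k_j=0$, no coordinate takes both values and one vector suffices. This proves (3).

If $n$ difference vectors $v_i$ are shattered at scale $\tau$ by linear functions of norm at most one, averaging over random signs gives $n\tau\le\mathbf E\|\sum_i\pm v_i\|\le D\sqrt n$. Thus $k_j/\ell\le\min\{1,(A/j)^2\}$ with $A=4\sqrt{K/\ell}$. Now $u\ln^2(e/u)\le Cu^{3/4}$ on $(0,1]$, and
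$$\sum_{j\ge1}\min\{1,(A/j)^{3/2}\}\le\int_0^\infty\min\{1,(A/u)^{3/2}\}\,du=3A .$$
This proves (4). □

## 4 A Sharp Bound for the Latent Utility Algorithm

In this section $X$ is a set of diameter at most $D$ in a Hilbert space, which may be the feature space of a kernel. The hard margin algorithm of Herbrich et al. (1999) computes
$$w_S=\arg\min\big\{\|w\|^2:\ \langle w,x_i-x_j\rangle\ge1\text{ whenever }y_i>y_j\big\}.\tag{7}$$
It returns $h_S=h_f$ for $f=\langle w_S,\cdot\rangle$. We call $S$ *separable* if (7) is feasible, and then put $K=\max\{1,D^2\|w_S\|^2\}$. If the sample contains at least two ranks, $K=D^2/\gamma^2$ for the observed margin $\gamma=1/\|w_S\|$.

**Theorem 2.** *For every $P$, with probability at least $1-\delta$, either $S$ is not separable or*
$$R(h_S)\le C\Big(p\,\min\Big\{\frac K\ell,\sqrt{\frac K\ell}\Big\}+\frac{\ln(1/\delta)}\ell\Big).$$

**Corollary 2.** *Let $n_{\max}$ be the largest number of training objects that share a rank. With probability at least $1-\delta$, either $S$ is not separable or*
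$$R(h_S)\le C\Big(\frac{(n_{\max}+\ln(1/\delta))\,K}{\ell^2}+\frac{\ln(1/\delta)}\ell\Big).$$

The corollary shows in what form the denominator $\ell^2$ of the original theorem survives.

**Counting deletion sets** The bound $pK/\ell$ does not follow from (3), which carries logarithms. To remove them we adapt the method of Hanneke and Kontorovich (2026). The variance identity, the entropy induction with a concave potential and the ghost sample identity used below are theirs. We need two extensions. Our constraints couple pairs of objects, with unpenalized rank boundaries. Our count must also decay almost quadratically, in the exponent, with the size of the errors.

Fix examples $(x_i,y_i)$, $i\le n$, whose objects have diameter at most one. For $T\subset\{1,\dots,n\}$, let $w_T$ solve (7) on the examples outside $T$, and let
$$a_T(r)=\max\{\langle w_T,x_i\rangle:i\notin T,\ y_i\le r\}.$$
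Call $T$ *$(\kappa,J)$-admissible* if $w_T$ exists, $\|w_T\|^2\le\kappa$, and $\langle w_T,x_i\rangle-a_T(y_i)\ge J$ for all $i\in T$.

**Lemma 3.** *Let $\kappa\ge1$, $\frac12\le J\le\sqrt\kappa$ and $1\le m<n$. The number of $(\kappa,J)$-admissible sets of size $m$ is at most*
$$\exp\Big(C\Big(\frac{\kappa\ln(4J)}{J^2}+m\Big)\Big).$$

*Proof.* Assume that such a set exists. Admissibility is invariant under translation, so we may take $x_1=0$. Then $\|x_i\|\le1$ and $|\langle w_T,x_i\rangle|\le\sqrt\kappa$. Put $g=J/2\ge1/4$.

*Step 1: fixing the boundaries.* The examples outside an admissible set have at most $\sqrt\kappa+1$ distinct ranks. So the $n$ examples have at most $N_0+m$ distinct ranks, where $N_0=\lfloor2\sqrt\kappa\rfloor$. On these ranks, round $a_T$ up to a multiple of $g$, leaving $-\infty$ unchanged. The result is a nondecreasing sequence with values in a fixed set of at most $4\sqrt\kappa/J+3$ elements, hence of at most $G=\lfloor7\sqrt\kappa/J\rfloor$ elements. Since $N_0/G\le J/3$, the number of such sequences is at most
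$$\binom{N_0+m+G}{G}\le2^m\Big(\frac{e(N_0+G)}G\Big)^G\le2^m\big(e(1+J/3)\big)^{7\kappa/J^2}.$$
It therefore suffices to bound the family $\mathcal T$ of admissible sets of size $m$ that share one rounded sequence.

Let $\beta_i$ be the value of this sequence at $y_i$. Indices with $\beta_i=-\infty$ belong to every $T\in\mathcal T$. For the other indices put $s_i(T)=\max\{0,\langle w_T,x_i\rangle-\beta_i\}$. Then
$$s_i(T)=0\ \text{ for }i\notin T,\qquad s_i(T)\ge g\ \text{ for }i\in T.\tag{8}$$
In particular, $w_T$ determines $T$ within $\mathcal T$.

*Step 2: decoupling the pairs.* If $y_i>y_j$ and $\beta_j$ is finite, every $T\in\mathcal T$ satisfies
$$1-\langle w_T,x_i-x_j\rangle\le4\big(s_i(T)+s_j(T)\big).\tag{9}$$
Indeed, we always have $\langle w_T,x_j\rangle\le\beta_j+s_j$, and there are three cases.

- If $i,j\notin T$, the left side is at most zero.
- If $i\in T$, then $\langle w_T,x_i\rangle\ge\beta_i\ge\beta_j$. The left side is at most $1+s_j\le4s_i+s_j$.
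- If $i\notin T$ and $j\in T$, then $a_T(y_j)$ is attained by a retained object of rank below $y_i$. So $\langle w_T,x_i\rangle\ge a_T(y_j)+1\ge\beta_j-g+1$, and the left side is at most $g+s_j\le2s_j$.

*Step 3: an informative index.* For a nonempty $\mathcal A\subseteq\mathcal T$, let $T,T'$ be independent and uniform on $\mathcal A$, and put $V=V(\mathcal A)=\mathbf E\|w_T-\mathbf Ew_T\|^2\le\kappa$. The Kuhn–Tucker conditions give
$$w_{T'}=\sum\alpha_{ij}(T')(x_i-x_j),\qquad\alpha_{ij}(T')\ge0,\qquad\sum\alpha_{ij}(T')=\|w_{T'}\|^2,$$
with sums over $i,j\notin T'$ such that $y_i>y_j$. By (9) and independence,
$$V=\mathbf E\big[\|w_{T'}\|^2-\langle w_T,w_{T'}\rangle\big]=\mathbf E\sum\alpha_{ij}(T')\big(1-\langle w_T,x_i-x_j\rangle\big)\le8\kappa\max_i\mathbf Es_i(T).$$
The maximum is over the indices that lie outside at least one member of $\mathcal A$.

If $|\mathcal A|\ge2$, then $V>0$. So there is an index $i$ for which $\theta=\Pr(i\in T)$ and $\sigma=\mathbf E[s_i(T)\mid i\in T]$ satisfy
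$$0<\theta<1,\qquad\sigma\ge g,\qquad\theta\sigma\ge V/(8\kappa).$$
Split $\mathcal A$ into the family $\mathcal A_1$ of sets containing $i$ and the remainder $\mathcal A_0$. The two conditional means of $\langle w_T,x_i\rangle$ differ by at least $\sigma$. Since $\|x_i\|\le1$, the law of total variance gives
$$\Delta:=V-\theta V(\mathcal A_1)-(1-\theta)V(\mathcal A_0)\ge\theta(1-\theta)\sigma^2.$$

*Step 4: induction.* Put $B=8\kappa g\ge\kappa$ and $\Psi(v)=g^{-2}v\ln(e^2B/v)$, with $\Psi(0)=0$. This function is concave and increasing on $[0,B]$, and $\Psi'(v)=g^{-2}\ln(eB/v)$. As $\sigma\ge g$,
$$\ln\frac1\theta\le\ln\frac BV+\ln\frac\sigma g\le\frac{\sigma^2}{g^2}\ln\frac{eB}V=\sigma^2\Psi'(V).$$
The binary entropy $H(\theta)$, in natural units, therefore satisfies
$$H(\theta)\le\theta(1-\theta)\ln\frac1\theta+2\theta\le\Delta\Psi'(V)+2\theta.\tag{10}$$
The first inequality uses $\theta^2\ln\frac1\theta\le\theta$ and $(1-\theta)\ln\frac1{1-\theta}\le\theta$.

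Let $z(\mathcal A)$ be the number of indices common to all members of $\mathcal A$. We show by induction on $|\mathcal A|$ that
$$\ln|\mathcal A|\le\Psi(V(\mathcal A))+2(m-z(\mathcal A)).$$
Both sides vanish for a single set. Otherwise $z(\mathcal A_1)\ge z(\mathcal A)+1$ and $z(\mathcal A_0)\ge z(\mathcal A)$. The induction hypothesis, concavity and (10) give
$$\begin{aligned}\ln|\mathcal A|&=H(\theta)+\theta\ln|\mathcal A_1|+(1-\theta)\ln|\mathcal A_0|\\&\le H(\theta)+\Psi(V-\Delta)+2(m-z(\mathcal A))-2\theta\\&\le\Psi(V)+2(m-z(\mathcal A)).\end{aligned}$$
Thus $\ln|\mathcal T|\le\Psi(\kappa)+2m=4\kappa J^{-2}\ln(4e^2J)+2m$. Together with Step 1 this proves the lemma. □

**From the count to the risk** Rescale so that $D=1$. With $f=\langle w_S,\cdot\rangle$, define the *overshoot* of an example by $v(x,y)=f(x)-a_f(y)$.

*Proof of Theorem 2.* We first bound the tail of the overshoot. Fix $\kappa$ and $J$ as in Lemma 3, and put $A=\kappa\ln(4J)/J^2$. Let $U=P(v\ge J)$ if $S$ is separable with $\|w_S\|^2\le\kappa$, and let $U=0$ otherwise. Then $\mathbf EU^m$ is the probability that the last $m$ of $\ell+m$ i.i.d. examples form a $(\kappa,J)$-admissible set. By exchangeability and Lemma 3,
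$$\mathbf EU^m\le e^{C(A+m)}\Big/\binom{\ell+m}m\le e^{C(A+m)}(m/\ell)^m .$$
Take $m=\lceil A+\ln(1/\delta')\rceil$. By Markov's inequality, $U\le e^{2C+1}m/\ell$ except with probability $e^{-m}\le\delta'$.

Apply this with $\delta'=\delta/(8\kappa J)$ to all powers of two $\kappa\ge1$ and $J\in[\frac12,\sqrt\kappa]$. The failure probabilities sum to at most $\delta$. Choosing $\kappa\in[K,2K)$, we obtain, for all powers of two $J\in[\frac12,\sqrt K]$,
$$P(v\ge J)\le\frac C\ell\Big(\frac{K\ln(4J)}{J^2}+\ln\frac K\delta\Big).\tag{11}$$

Assume also the events of Lemma 2 and Corollary 1. If $\eta>1/2$, then $12\ln(\ell^2/\delta)>\ell$, so $\ell\le C\ln(1/\delta)$ and the theorem is trivial. Otherwise apply (1) to $I=Y$. The sample has at most $\sqrt K+1$ ranks, so $\frac12\le30p(\sqrt K+1)+6p$, and hence
$$p\sqrt K\ge1/132.\tag{12}$$
In particular $(\ln\ell)/\ell\le\ell^{-1/2}\le132\,p\sqrt{K/\ell}$. The bound with $\sqrt{K/\ell}$ now follows from (4), applied to $w_S/\|w_S\|$. If $w_S=0$, use $f=0$ and $\gamma=1$ instead.

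For the bound with $K/\ell$, let $J_*$ be the largest power of two not exceeding $\min\{1/p,\sqrt K\}$. By (12), $264\,pJ_*\ge1$. By (2) with $c=y$ and $\gamma=1$, every upward error has $v\ge\frac12$ and $\mu^+\le\min\{1,\eta+132pv\}$. Therefore
$$\mu^+\le\eta+264\,p\sum_{J\in\{1/2,\,1,\,2,\,4,\dots,J_*\}}J\,\mathbf 1[v\ge J].$$
Take expectations and insert (11). The sum of $\ln(4J)/J$ over powers of two converges, and $p\sum_JJ\le2$. This gives
$$\mathbf E\mu^+\le\frac C\ell\Big(pK+\ln K+\ln\frac1p+\ln\frac1\delta\Big).$$
By (12), both $\ln K\le2\sqrt K$ and $\ln(1/p)\le1/p$ are at most $CpK$. Lemma 1 completes the proof. □

*Proof of Corollary 2.* Use Theorem 2 with the smallest permitted $p$. Chernoff's bound for the most probable rank gives $p\le(2n_{\max}+8\ln(1/\delta))/\ell$ with probability at least $1-\delta$. □

## 5 Optimality of the Bounds

In this section a learner may be randomized and may return any real valued function. The construction uses rarely observed objects, as in Ehrenfeucht et al. (1989), and lets them move across a prescribed number of ranks.

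**Theorem 3.** *Let $Q\ge2$ be an integer and $q\ge2Q$. In each of the following cases there is a finite family of distributions, all with rank probabilities at most $1/Q$, such that every learner incurs the stated risk on some member.*

*(a) Let $K\ge20Q^2$ and $\delta\le1/7$. The objects lie in a set of diameter at most one in $\mathbb R^{\ell+2}$, the ranks are $y=\langle w,x\rangle$ with $\|w\|^2\le K$, and with probability at least $\delta$,*
$$R\ge c_0\min\Big\{1,\ \frac1Q\min\Big\{\frac K\ell,\sqrt{\frac K\ell}\Big\}+\frac{\ln(1/\delta)}\ell\Big\}.$$

*(b) Let $\ell\ge k_1\ge\dots\ge k_{Q-1}\ge0$ be integers with $k_1\ge1$, and let $\bar k=Q^{-1}\sum_jk_j$. The ranks are $y=f(x)$, where $f$ belongs to a class with $Q^{-1}\sum_{j\le Q}\mathcal E(j/2)\le6\bar k$. With probability at least $1/7$, $R\ge\bar k/(32\ell)$.*

*(c) Let $K\ge20Q^2$ and $\ell\ge KQ$, with objects and ranks as in (a). Suppose that the learner sees $\ell$ independent pairs, each labelled only by $\operatorname{sign}(y-y')$. With probability at least $1/7$, $R\ge c_0K/\ell$.*

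For $Q\le\ell$ and $p=1/Q$, part (a) and Theorem 2 determine the minimax risk up to a universal constant. The condition $K\ge20Q^2$ loses only a constant, since $Q$ separated ranks require $K\ge(Q-1)^2$. Part (b) shows that the average in Theorem 1 is necessary for every decay profile of the capacity. Part (c) shows that a reduction to independent comparisons must lose the factor $Q$.

*Proof.* The objects are $(i,r)$ with $0\le i\le N$ and $1\le r\le Q$. Each group $i\ge1$ has mass $\varepsilon$, where $N\varepsilon\le1/2$, and group 0 has the remaining mass. Within each group, $r$ is uniform. Fix integers $1\le j_i\le Q-1$. For $\omega\in\{0,1\}^N$ define the ranks by
$$f_\omega(0,r)=r,\qquad f_\omega(i,r)=r+\omega_i(j_i+1)\quad(i\ge1).$$
Every rank has conditional probability at most $1/Q$ in each group, and hence overall.

Call $\{(i,r),(0,r')\}$ a *sensitive pair* if $i\ge1$ and $1\le r'-r\le j_i$. Its order is strict and is reversed by flipping $\omega_i$. Group $i$ has $\sum_{k=1}^{j_i}(Q-k)\ge j_iQ/2$ sensitive pairs. So two random objects form a sensitive pair with probability
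$$M\ge\frac\varepsilon{2Q}\sum_ij_i .$$
Let $R'\le\min\{R,M\}$ be the part of the risk incurred on sensitive pairs.

Draw $\omega$ uniformly. Suppose that for each $i$, with probability at least $1/2$, the training objects are such that no label depends on $\omega_i$. On that event each sensitive pair of group $i$ is misordered with probability at least $1/2$. Thus $\mathbf ER'\ge M/4$, and since $R'\le M$ we get $\Pr(R'\ge M/8)\ge1/7$. For some fixed $\omega$, therefore,
$$\Pr\Big(R\ge\frac\varepsilon{16Q}\sum_ij_i\Big)\ge\frac17.\tag{13}$$
For a sample of $\ell$ ranked objects the supposition holds with $\varepsilon=1/(2\ell)$ and any $N\le\ell$, because each group $i\ge1$ is then absent with probability at least $1/2$.

(a) With orthonormal vectors $e_*,e_0,\dots,e_N$, represent $(i,r)$ by $\frac r{2Q}e_*+\frac12e_i$. These points have diameter less than one. The function $f_\omega$ is linear, with
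$$w=2Qe_*+2\sum_{i\ge1}\omega_i(j_i+1)e_i,\qquad\|w\|^2\le4Q^2+16\sum_ij_i^2 .$$
Put $\kappa=K/20\ge Q^2$. Then $\|w\|^2\le K$ whenever $\sum_ij_i^2\le\kappa$. If $\kappa\le\ell$, take $N=\lfloor\kappa\rfloor$ and $j_i=1$. Otherwise take $N=\ell$ and $j_i=\min\{Q-1,\lfloor\sqrt{\kappa/\ell}\rfloor\}$. In both cases (13) gives, with probability at least $1/7$,
$$R\ge\frac1{64}\min\Big\{1,\ \frac1Q\min\Big\{\frac\kappa\ell,\sqrt{\frac\kappa\ell}\Big\}\Big\}.$$

For the confidence term take $N=1$, $j_1=Q-1$ and $\varepsilon=\min\{\frac12,\frac1{2\ell}\ln\frac1{2\delta}\}$. Group 1 is absent with probability $(1-\varepsilon)^\ell\ge e^{-2\varepsilon\ell}\ge2\delta$. On this event the learner's output has the same distribution for both values of $\omega_1$, and the two values of $R'$ for any output sum to at least $M\ge\varepsilon/4$. So for one value of $\omega_1$ we have $R\ge\varepsilon/8$ with probability at least $\delta$. Choosing the construction with the larger bound proves (a).

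(b) Take $N=k_1$, $j_i=|\{j:k_j\ge i\}|$ and $\mathcal F=\{f_\omega\}$. Then $\sum_ij_i=Q\bar k$, and (13) gives the stated risk.

To bound the entropy, fix $j$. Exactly $k_j$ groups have $j_i\ge j$. Setting $\omega_i=0$ in all other groups lowers each value of $f_\omega$ by an amount in $[0,j]$, so it changes each difference by at most $j$. Thresholding the differences of the resulting $2^{k_j}$ functions at $\tau/2$ shows that $\mathcal E(\tau)\le k_j\ln2$ for $\tau>2j$. Also $\mathcal E(\tau)\le k_1\ln2$ for all $\tau$. Hence
$$\sum_{j\le Q}\mathcal E(j/2)\le\Big(4k_1+4\sum_jk_j\Big)\ln2\le6Q\bar k .$$

(c) Use the representation from (a) with $N=\lfloor K/20\rfloor$, $j_i=1$ and $\varepsilon=Q/(20\ell)$. All shifts are 0 or 2. So the label of a pair can depend on $\omega_i$ only if one of its objects lies in group $i$ and the second coordinates differ by at most two. This has probability at most $2\varepsilon\cdot5/Q=1/(2\ell)$. Hence (13) applies and gives $R\ge N/(320\ell)$. □

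**The bound with $t$ pairs** Take $Q=2$ and $k_1=1$ in (b), with boundaries at the half integers. The class has two functions, and the number $t$ of training pairs of unequal rank is of order $\ell^2$ with probability tending to one. A learner that returns a consistent member of the class has margin at least one. For some target, its risk is at least $1/(64\ell)$ with probability at least $1/7$. Theorem 4 of Herbrich et al. (1999), with $\delta=1/14$, would bound this risk by $O(\ell^{-2}\ln^2\ell)$. This is the counterexample announced in the introduction.

## 6 Discussion and Conclusion

We have shown that the pairwise risk of large margin ordinal regression depends on how the population is spread over the ranks. An error across $j$ ranks costs at most about $jp$, and its probability is controlled by the capacity at $j$ times the margin. For general classes this replaces one capacity by an average over scales. For linear utilities it gives the minimax rate, and the original hard margin algorithm attains that rate without knowledge of $p$ or of the margin.

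Three questions remain. Like the theorem they improve, our bounds concern samples that are ordered without error, and we do not know how much of the factor $p$ survives for soft margins and noisy ranks. The fat-shattering bound (3) contains logarithms, which a suitably chosen learner may be able to avoid for every class. Finally, $p$ summarizes the rank distribution by its largest atom. It would be interesting to find the minimax risk for each fixed distribution of ranks, including the very unbalanced ones that occur in information retrieval.

## A The Margin Bound at a Single Scale

We record the symmetrization argument of Vapnik and Chervonenkis (1971), in the margin form of Shawe-Taylor et al. (1998), as it is used in Section 3.

**Lemma 4.** *Fix a map $b:Y\to X$ and draw $n\le\ell$ i.i.d. examples. With probability at least $1-\delta$, for all $\tau>0$, every $f\in\mathcal F$ with $f(x_i)\le f(b(y_i))$ for all $i\le n$ satisfies*
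$$P\big(f(x)-f(b(y))\ge\tau\big)\le\frac8n\Big(\mathcal E(\tau)+2+\ln\frac1\delta\Big).$$

*Proof.* Fix an integer $k\ge0$ and a scale $\tau$ with $\mathcal E(\tau)\le k$, and put $\varepsilon=8(k+1+\ln(1/\delta))/n$. Let $B_\tau$ be the event that some $f$ satisfies the $n$ inequalities while the probability in the lemma exceeds $\varepsilon$.

Given such an $f$, a second independent sample of size $n$ contains at least $n\varepsilon/2$ examples with $f(x)-f(b(y))\ge\tau$ with probability at least $1/2$. This follows from Chebyshev's inequality and $n\varepsilon\ge8$. On the $2n$ pairs $(x_i,b(y_i))$, at most $e^k$ vectors represent $\mathcal F$. One of them then vanishes on the first sample and has at least $n\varepsilon/2$ ones on the second. Under independent random swaps of corresponding examples, a given vector has this property with probability at most $2^{-n\varepsilon/2}$. Thus
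$$\Pr(B_\tau)\le2e^k2^{-n\varepsilon/2}\le\delta2^{-k-1}.$$
The events $B_\tau$ increase as $\tau$ decreases, so their union over all $\tau$ with $\mathcal E(\tau)\le k$ obeys the same bound. Sum over $k$, and use $k=\lceil\mathcal E(\tau)\rceil$. □
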